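# A Short Proof of the Estimation Error Bound for Penalized $L_1$ Class-prior Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the penalized $L_1$-distance method of du Plessis, Niu and Sugiyama for estimating a class prior from positive and unlabeled data. Their main theorem bounds its estimation error at the parametric rate. Its proof combines perturbation theory, set-valued analysis and Rademacher complexities. In this paper, we prove the theorem from two short lemmas, for finite and infinite penalties and with smaller constants. The key observation is that the error of the fitted coefficients is at most $1/\lambda$ times the error of two sample means, where $\lambda$ is the regularization parameter. This holds for every sample and every candidate prior, however far the empirical feasible region is from its limit. We also correct one definition in the finite case, and show that the theorem is false without the correction.

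## 1 Introduction

Let a positive sample and an independent unlabeled sample be given:
$$
\mathcal X=\{x_i\}_{i=1}^n\overset{\text{i.i.d.}}{\sim}p(x\mid y=1),\qquad
\mathcal X'=\{x'_j\}_{j=1}^{n'}\overset{\text{i.i.d.}}{\sim}p(x).
$$
Here $p(x)=\pi p(x\mid y=1)+(1-\pi)p(x\mid y=-1)$, and the class prior $\pi>0$ is unknown.

The method of du Plessis, Niu and Sugiyama (2017), henceforth DNS, estimates $\pi$ by fitting $\theta p(x\mid y=1)$ to $p(x)$. It uses an $L_1$-distance in which any excess over $p(x)$ is weighted by a penalty $c\in(0,\infty]$. Their analysis culminates in an estimation error bound of order $1/\sqrt n+1/\sqrt{n'}$. This is Theorem 8 of the arXiv version, whose numbering we follow.

The proof in DNS rests on seven lemmas, four consistency theorems and a symmetrization argument. Much of the work arises because, for $c<\infty$, the estimator solves a quadratic program over a random region. DNS show that this region converges, deduce a slow preliminary rate, and then improve the rate by arguing that the empirical solution eventually satisfies the population constraints.

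In this paper, we first show that these steps can be skipped. The empirical solution can be inserted into the optimality condition of the population problem *even when it is infeasible for that problem*. We then obtain the estimation error bound from McDiarmid's inequality for a single random variable that does not depend on $\theta$. The complete proof is Appendices A.1–A.3. Finally, we derive the remaining theorems of DNS from the same ingredients.

## 2 Class-prior estimation via the penalized $L_1$-distance

Here we recall the estimator, in a notation that covers all of its cases at once. Norms are Euclidean.

### 2.1 Objective functions and feasible regions

Fix $\lambda>0$ and a vector $\varphi=(\varphi_1,\dots,\varphi_b)$ of basis functions with values in $(0,1]$. Let $\mu$ and $\mu'$ be the means of $\varphi$ under $p(x\mid y=1)$ and $p(x)$. Let $\hat\mu$ and $\hat\mu'$ be its averages over $\mathcal X$ and $\mathcal X'$. For $\theta\in[0,1]$, put
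$$
\beta^*(\theta)=\theta\mu-\mu',\qquad \hat\beta(\theta)=\theta\hat\mu-\hat\mu'.
$$
Both vectors lie in $[-1,1]^b$, so their norms are at most $\sqrt b$.

Let $\mathcal X^*=\{x\mid p(x)>0\}$. Discarding a null event, we take all sample points to lie in $\mathcal X^*$. Let $V$ be the closure of $\varphi(\mathcal X^*)$, which is compact. The population and empirical feasible regions are
$$
\begin{aligned}
\Phi^*&=\{\alpha\ge0\mid \alpha\cdot v\le1+c\ \text{ for all }v\in V\},\\
\widehat\Phi&=\{\alpha\ge0\mid \alpha\cdot\varphi(x'_j)\le1+c\ \text{ for all }j\}.
\end{aligned}
$$
Thus $\Phi^*\subseteq\widehat\Phi$, and both equal the non-negative orthant if $c=\infty$.

For a non-empty closed convex set $K$, write
$$
Q_K(\beta)=\operatorname*{arg\,min}_{\alpha\in K}\ \tfrac\lambda2\|\alpha\|^2-\alpha\cdot\beta .
$$
This is the unique point of $K$ nearest to $\beta/\lambda$. Differentiating along segments shows that $\alpha=Q_K(\beta)$ satisfies
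$$
(\beta-\lambda\alpha)\cdot(a-\alpha)\le0\qquad\text{for all }a\in K. \tag{1}
$$
If $0\in K$, the choice $a=0$ gives $\|\alpha\|\le\|\beta\|/\lambda$.

### 2.2 The estimator

The population solution is $\alpha^*(\theta)=Q_{\Phi^*}(\beta^*(\theta))$. If some of the constraints indexed by $V$ are active at this point, DNS let an oracle impose them on the empirical problem as equalities. Accordingly, define
$$
\begin{aligned}
\mathcal E(\theta)&=\{v\in V\mid\alpha^*(\theta)\cdot v=1+c\},\\
\widetilde\Phi(\theta)&=\{\alpha\in\widehat\Phi\mid\alpha\cdot v=1+c\ \text{ for all }v\in\mathcal E(\theta)\},\\
\hat\alpha(\theta)&=Q_{\widetilde\Phi(\theta)}(\hat\beta(\theta)).
\end{aligned}
$$
The set $\widetilde\Phi(\theta)$ is closed and convex, and it contains $\alpha^*(\theta)$. This definition covers the three cases that enter Theorem 8 of DNS:

| Case | Oracle used | Name of $\hat\alpha$ in DNS | Consistency result in DNS |
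|---|---|---|---|
| $c=\infty$ | no | $\hat\alpha_I$ | Theorem 1 |
| $c<\infty$, $\mathcal E(\theta)=\emptyset$ | no | $\hat\alpha_F$ | Theorem 3 |
| $c<\infty$, $\mathcal E(\theta)\ne\emptyset$ | yes | $\tilde\alpha_F$ | Theorem 4 |

The empirical and population versions of the penalized $L_1$-distance are
$$
\widehat L(\theta)=\hat\alpha(\theta)\cdot\hat\beta(\theta)-\theta+1,\qquad
L^*(\theta)=\alpha^*(\theta)\cdot\beta^*(\theta)-\theta+1 .
$$
As in DNS, $\hat\theta$ and $\theta^*$ denote their minimizers over $[0,1]$.

Our description of the oracle differs from the printed one in two respects.

- DNS encode the equalities as $\alpha E=(1+c)\mathbf 1$, where $E$ is called an orthonormal basis of the active set. What they use is that $\alpha^*$ satisfies this system and that it forces $\alpha\cdot v=1+c$ for each active $v$. Orthonormalization does not preserve these properties, so we impose the equalities directly.
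- DNS take the active vectors from $\varphi(\mathcal X^*)$ rather than from its closure. Their proof asserts that the other vectors of $\varphi(\mathcal X^*)$ are inactive by a uniform margin. Whenever that is true, $\mathcal E(\theta)$ is the closure of their active set, and the two estimators coincide. They also coincide if $\varphi(\mathcal X^*)$ is closed. In general the theorem is false without the closure, as Proposition 1 shows.

## 3 Theoretical analysis

Section 3.1 gives the two lemmas, and Section 3.2 gives the main theorem. Section 3.3 contains further consequences, on which the main theorem does not depend. The proofs are collected in Appendix A. Throughout, we write
$$
r=\frac1{\sqrt n}+\frac1{\sqrt{n'}},\qquad
s(\delta)=\sqrt{\frac{\ln(1/\delta)}2\Big(\frac1n+\frac1{n'}\Big)}\quad(0<\delta<1),
$$
$$
C_x=\sup_{x\in\mathcal X^*}\|\varphi(x)\|,\qquad
C_{\alpha^*}=\sup_{0\le\theta\le1}\|\alpha^*(\theta)\|\le\frac{\sqrt b}\lambda .
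$$

### 3.1 Consistency

All sampling error will be measured by one random variable,
$$
\Delta=\|\hat\mu-\mu\|+\|\hat\mu'-\mu'\|.
$$

**Lemma 1.** *For every sample and every $\theta\in[0,1]$,*
$$
\lambda\|\hat\alpha(\theta)-\alpha^*(\theta)\|\le\|\hat\beta(\theta)-\beta^*(\theta)\|\le\Delta .
$$

**Lemma 2.** *With probability at least $1-\delta$, we have $\Delta\le C_xr+\sqrt b\,s(\delta)$.*

To pass from coefficients to distances, write $\widehat L-L^*=\alpha^*\cdot(\hat\beta-\beta^*)+(\hat\alpha-\alpha^*)\cdot\hat\beta$. The Cauchy–Schwarz inequality gives
$$
|\widehat L(\theta)-L^*(\theta)|\le C_{\alpha^*}\Delta+\sqrt b\,\|\hat\alpha(\theta)-\alpha^*(\theta)\| . \tag{2}
$$
Hence $\|\hat\alpha-\alpha^*\|$ and $|\widehat L-L^*|$ are both $\mathcal O_p(r)$, uniformly in $\theta$. For fixed $\theta$, these statements are Theorems 1, 3 and 4 of DNS.

### 3.2 Estimation error

Since Lemma 1 is deterministic, it applies equally at the data-dependent point $\hat\theta$. This yields the main result.

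**Theorem 1 (Estimation error of $\hat\theta$).** *Let $c\in(0,\infty]$, $0<\delta<1$ and $n,n'\ge1$.*

*(i) There is a constant $C_{\Delta\alpha}$, independent of $n$ and $n'$, such that each of*
$$
\|\hat\alpha(\hat\theta)-\alpha^*(\hat\theta)\|\le C_{\Delta\alpha}r,\qquad
\|\hat\alpha(\theta^*)-\alpha^*(\theta^*)\|\le C_{\Delta\alpha}r \tag{3}
$$
*holds with probability at least $1-\delta/4$. One may take*
$$
C_{\Delta\alpha}=\frac1\lambda\Big(C_x+\sqrt{\tfrac b2\ln(4/\delta)}\Big).
$$

*(ii) For any constant $C_{\Delta\alpha}$ with this property, with probability at least $1-\delta$,*
$$
L^*(\hat\theta)-L^*(\theta^*)\le\big(2C_xC_{\alpha^*}+2C_{\Delta\alpha}\sqrt b\big)\,r+2C_{\alpha^*}\sqrt b\;s(\delta/2).
$$

Theorem 8 of DNS is this statement with the larger quantities $4C_xC_{\alpha^*}$ and $s(\delta/4)$ in place of $2C_xC_{\alpha^*}$ and $s(\delta/2)$, and without a value for $C_{\Delta\alpha}$.

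The proof of (ii) uses nothing about $\hat\alpha$ except (3). It is therefore valid under any reading of the oracle, and also with no oracle. Part (i) does need the closure taken in Section 2.

**Proposition 1 (Necessity of the closure).** *If $V$ is replaced by $\varphi(\mathcal X^*)$ in the definition of $\mathcal E(\theta)$, then part (i) of Theorem 1 can fail, even for $b=c=1$.*

### 3.3 Consistency and stability without the oracle

The other theorems of DNS concern the unmodified solution $\bar\alpha(\theta)=Q_{\widehat\Phi}(\hat\beta(\theta))$ and its value $\bar L(\theta)=\bar\alpha(\theta)\cdot\hat\beta(\theta)-\theta+1$. Let
$$
R=\sqrt b/\lambda,\qquad h=\max_{v\in V}\min_j\|v-\varphi(x'_j)\|.
$$

**Proposition 2 (Consistency).** *For every sample and every $\theta$,*
$$
\|\bar\alpha(\theta)-\alpha^*(\theta)\|\le\Delta/\lambda+\sqrt{R^3h}.
$$

Inequality (2) also holds for $\bar L$ and $\bar\alpha$. Hence Proposition 2 gives Theorem 2 of DNS, with the fourth roots of $n$ and $n'$ improved to square roots.

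**Proposition 3 (Stability).** *Assume that, almost surely, $\bar\alpha(\theta)\in\Phi^*$ for all $\theta$ under consideration. For fixed $\theta$, with probability at least $1-\delta$,*
$$
|\bar L(\theta)-\mathbb E\bar L(\theta)|\le(2b/\lambda)\,s(\delta/2).
$$
*If $A$ is the essential supremum of $\sup_\theta\|\bar\alpha(\theta)\|$, then with probability at least $1-\delta$,*
$$
\sup_{0\le\theta\le1}|\bar L(\theta)-\mathbb E\bar L(\theta)|\le2C_xA\,r+\big(2b/\lambda+A\sqrt b\big)\,s(\delta/2).
$$

The assumption is that of DNS, and it is automatic if $c=\infty$. Since $A\le R$ and $A\le\sup_{\alpha\in\Phi^*}\|\alpha\|$, their Theorems 5–7 follow with the stated constants.

## 4 Related work

The estimator, the oracle modification and the theorems reproved here are due to DNS. The splitting behind (2) and the comparison of $\widehat L(\hat\theta)$ with $\widehat L(\theta^*)$ also appear in their proofs. An earlier conference paper (du Plessis et al., 2015) gave uniform deviation and estimation error bounds for the estimator with an analytic solution. We know of no other proof of Theorem 8.

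For $c=\infty$, DNS read the first inequality of Lemma 1 off the analytic solution. For $c<\infty$, they obtain it for large samples, with an extra factor of two, using convergence of the feasible regions and three results of Bonnans and Shapiro (1998). Our contribution is a direct proof for all cases and all samples, together with the observation that $\Delta$ supplies all the uniformity required.

The tools are classical. Adding two copies of (1) is the standard proof that projection onto a convex set is non-expansive (see Bauschke and Combettes, 2011). That optimality depends only on the active constraints, given a compact index set and a strictly feasible point, is a basic principle of convex semi-infinite programming (see Shapiro, 2009). We prove the instance that we need. Compactification of the index set is studied in general by Correa et al. (2020). Lemma 2 is the two-sample form of a well-known bound for empirical means (Shawe-Taylor and Cristianini, 2004).

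Similar strategies have been used for other estimators. Ramaswamy et al. (2016) control a different mixture proportion criterion, at all candidate proportions, on a single event concerning kernel mean embeddings. Bellec and Tsybakov (2016) derive concentration of penalized least squares from its Lipschitz dependence on the data.

## 5 Conclusion

We proved the estimation error bound for penalized $L_1$ class-prior estimation by adding two optimality conditions and bounding the error of two sample means. The argument treats finite and infinite penalties together, holds at every sample size, and gives explicit constants. As in the original analysis, the basis is fixed in advance, and the parametric rate in the presence of active constraints relies on the oracle.

## A Proofs

We use one external result, *McDiarmid's inequality* (McDiarmid, 1989). Let $Z$ be a function of independent random variables that changes by at most $d_k$ when only the $k$-th variable is changed. Then, with probability at least $1-\delta$,
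$$
Z\le\mathbb EZ+\sqrt{\tfrac12\ln(1/\delta)\textstyle\sum_kd_k^2}.
$$

### A.1 Proof of Lemma 1

We omit $\theta$ from the notation. The second inequality is the triangle inequality. For the first, since $\alpha^*\in\widetilde\Phi$, condition (1) gives
$$
(\hat\beta-\lambda\hat\alpha)\cdot(\alpha^*-\hat\alpha)\le0. \tag{4}
$$
We claim that also
$$
(\beta^*-\lambda\alpha^*)\cdot(\hat\alpha-\alpha^*)\le0. \tag{5}
$$
The sum of (4) and (5) is $\lambda\|\hat\alpha-\alpha^*\|^2\le(\hat\beta-\beta^*)\cdot(\hat\alpha-\alpha^*)$, from which the lemma follows by the Cauchy–Schwarz inequality.

If $c=\infty$, then $\hat\alpha\in\Phi^*$, and (5) is an instance of (1). Otherwise, fix $0<t<1$ and consider the compact set
$$
W=\{v\in V\mid t\hat\alpha\cdot v\ge1+c\}.
$$
It is disjoint from $\mathcal E$, because $t\hat\alpha\cdot v=t(1+c)$ on $\mathcal E$. By compactness, there is $\gamma>0$ with $\alpha^*\cdot v\le1+c-\gamma$ for all $v\in W$. So, for small $\epsilon\in(0,1)$, the non-negative vector
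$$
a=(1-\epsilon)\alpha^*+\epsilon\,t\hat\alpha
$$
satisfies $a\cdot v\le1+c$ on $W$. It also does so on $V\setminus W$, since both $\alpha^*$ and $t\hat\alpha$ do. Thus $a\in\Phi^*$, and (1) gives $(\beta^*-\lambda\alpha^*)\cdot(t\hat\alpha-\alpha^*)\le0$. Letting $t\to1$ proves (5). ∎

### A.2 Proof of Lemma 2

By independence,
$$
\mathbb E\|\hat\mu-\mu\|^2=\tfrac1n\,\mathbb E\|\varphi(x_1)-\mu\|^2\le C_x^2/n,
$$
and likewise $\mathbb E\|\hat\mu'-\mu'\|^2\le C_x^2/n'$. Hence $\mathbb E\Delta\le C_xr$. Changing one $x_i$ moves $\Delta$ by at most $\sqrt b/n$, and changing one $x'_j$ moves it by at most $\sqrt b/n'$. Now apply McDiarmid's inequality. ∎

### A.3 Proof of Theorem 1

(i) By Lemmas 1 and 2, with probability at least $1-\delta/4$, all $\theta$ satisfy
$$
\lambda\|\hat\alpha(\theta)-\alpha^*(\theta)\|\le C_xr+\sqrt b\,s(\delta/4)\le\Big(C_x+\sqrt{\tfrac b2\ln(4/\delta)}\Big)r .
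$$

(ii) Using $\widehat L(\hat\theta)\le\widehat L(\theta^*)$ and then (2), we get
$$
\begin{aligned}
L^*(\hat\theta)-L^*(\theta^*)
&\le\big(L^*(\hat\theta)-\widehat L(\hat\theta)\big)+\big(\widehat L(\theta^*)-L^*(\theta^*)\big)\\
&\le2C_{\alpha^*}\Delta+\sqrt b\,\|\hat\alpha(\hat\theta)-\alpha^*(\hat\theta)\|+\sqrt b\,\|\hat\alpha(\theta^*)-\alpha^*(\theta^*)\|.
\end{aligned}
$$
Bound the first term by Lemma 2 at level $\delta/2$, and the other two by (3). The total failure probability is at most $\delta/2+\delta/4+\delta/4=\delta$. ∎

This completes the proof of the main theorem. The remaining subsections prove the supplementary propositions.

### A.4 Proof of Proposition 1

On $\mathcal X^*=(0,1)$, take $\varphi(x)=x$, $c=1$, $\lambda=1/100$, $\pi=1/2$, and
$$
p(x\mid y=1)=5(1-x)^4,\qquad p(x\mid y=-1)=11(1-x)^{10}.
$$
Then $\Phi^*=[0,2]$, $\beta^*(\theta)=\theta/6-1/8$ and $\alpha^*=\min\{2,100\beta^*_+\}$, where $\beta_+=\max\{\beta,0\}$. The map $\beta\mapsto\beta\min\{2,100\beta_+\}$ is $4$-Lipschitz and $4/6<1$, so $L^*$ is strictly decreasing. Hence $\theta^*=1$ and $\alpha^*(1)=2$.

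No $x\in(0,1)$ satisfies $2x=2$, so without the closure the oracle adds no constraint. Therefore
$$
\hat\alpha(1)=\min\{2/M,\ 100\hat\beta(1)_+\},\qquad M=\max_jx'_j .
$$
Let $n=n'\to\infty$. In probability, $100\hat\beta(1)\to100/24>4$. Moreover, $\Pr(x'_1>1-u)\le u^5$ for $0\le u\le1$, so a union bound gives $\Pr(M>1-n^{-1/4})\le n^{-1/4}$. With probability tending to one, we thus have
$$
\hat\alpha(\theta^*)-\alpha^*(\theta^*)\ge2n^{-1/4}.
$$
Since $r=2n^{-1/2}$, the second inequality in (3) fails with probability tending to one for every constant $C_{\Delta\alpha}$. ∎

### A.5 Proof of Proposition 2

If $c=\infty$, this follows from Lemma 1, so let $c<\infty$. Since $\|\bar\alpha\|\le R$, we have $\bar\alpha\cdot v\le1+c+Rh$ on $V$. Hence $t\bar\alpha\in\Phi^*$ for $t=1/(1+Rh)$.

Put $g=\beta^*-\lambda\alpha^*$. As $\alpha^*$ is at least as close to $\beta^*/\lambda$ as $0$ is, $\|g\|\le\|\beta^*\|\le\lambda R$. Applying (1) with $a=t\bar\alpha$ gives
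$$
g\cdot(\bar\alpha-\alpha^*)\le(1-t)\,g\cdot\bar\alpha\le\lambda R^3h .
$$
Add $(\hat\beta-\lambda\bar\alpha)\cdot(\alpha^*-\bar\alpha)\le0$, which holds because $\alpha^*\in\widehat\Phi$. For $d=\|\bar\alpha-\alpha^*\|$, we obtain $d^2\le(\Delta/\lambda)d+R^3h$, and so $d\le\Delta/\lambda+\sqrt{R^3h}$. ∎

### A.6 Proof of Proposition 3

Let $G(\beta)=\beta\cdot Q_{\Phi^*}(\beta)$. Since $\Phi^*\subseteq\widehat\Phi$, the assumption gives $\bar\alpha=Q_{\Phi^*}(\hat\beta)$ and $\bar L=G(\hat\beta)-\theta+1$ almost surely.

For $\alpha_k=Q_{\Phi^*}(\beta_k)$, $k=1,2$, adding two copies of (1) gives $\lambda\|\alpha_1-\alpha_2\|\le\|\beta_1-\beta_2\|$. Using (1) once more,
$$
G(\beta_1)-G(\beta_2)\le\alpha_1\cdot(\beta_1-\beta_2)+\lambda\alpha_2\cdot(\alpha_1-\alpha_2)
\le(\|\alpha_1\|+\|\alpha_2\|)\|\beta_1-\beta_2\|. \tag{6}
$$
Thus, for every $\theta$, changing one $x_i$ or $x'_j$ moves $G(\hat\beta(\theta))$ by at most $2b/(\lambda n)$ or $2b/(\lambda n')$, respectively. McDiarmid's inequality for each of the two tails proves the first assertion.

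The same difference bounds hold for $Z=\sup_\theta|G(\hat\beta(\theta))-\mathbb EG(\hat\beta(\theta))|$. Hence $Z\le\mathbb EZ+(2b/\lambda)s(\delta/2)$ with probability at least $1-\delta$.

It remains to bound $\mathbb EZ$. Under either distribution, the variances of the coordinates of $\varphi$ sum to at most $\sigma^2$, where $\sigma=\min\{C_x,\sqrt b/2\}$. Let $\check\mu$ and $\check\mu'$ be the sample means of an independent copy of the data. By Jensen's inequality and (6),
$$
\mathbb EZ\le2A\,\mathbb E\big(\|\hat\mu-\check\mu\|+\|\hat\mu'-\check\mu'\|\big)
\le2\sqrt2\,A\sigma r\le2C_xAr+(\sqrt2-1)A\sqrt b\,r .
$$
Finally,
$$
(\sqrt2-1)r\le(2-\sqrt2)\sqrt{1/n+1/n'}\le s(\delta/2),
$$
because $(2-\sqrt2)^2<0.344<\frac12\ln2$. This proves the second assertion. ∎
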